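# Spurious Roots in IVX Break Tests for Quantile Predictive Regressions

Claude

*Autonomous unpublished manuscript*

**Abstract.** The sup IVX-Wald test of Katsouris (2023a) compares IVX quantile estimates from before and after each candidate break date. Each estimate minimises a nonconvex criterion, while the existing limit theory describes only a root near the true slope. We ask whether the minimiser is that root. With local unit root predictors, the answer depends on the side of the break. Before the break it is, for any number of predictors. After the break the estimating equation can have further roots at distance $n^{-1/2}$, and at some date the minimiser selects one of them. The statistic then diverges under the null hypothesis. For one unit root predictor and 15% trimming, this happens with asymptotic probability above 0.58, at every quantile and for every error law we admit. Restarting both the predictor and the instrument at the candidate date removes the extra roots.

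## 1 Introduction

Inference on persistent predictors often relies on the IVX instrument of Phillips and Magdalinos (2009). The method was developed for conditional means by Kostakis et al. (2015), and for conditional quantiles by Lee (2016) and Fan and Lee (2019). Katsouris (2023a) carries the quantile version over to structural break testing. His Theorem 1 gives an almost surely finite null limit for the supremum of the Wald statistics that compare the two subsamples.

The IVX quantile (IVX-QR) estimator makes the score
$$\sum_t z_t\,\psi(y_{t+1}-\hat\alpha-b'x_t),\qquad \psi(u)=\tau-\mathbb 1\{u<0\},$$
as small as possible. Unlike the ordinary quantile regression score, this is not monotone in $b$, because the instrument $z_t$ and the predictor $x_t$ often have opposite signs. Katsouris (2023a) mentions the resulting local optima as a computational cost, and derives the limit theory by expanding the score about the true slope. This leaves open whether the global minimiser lies where the expansion is valid.

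We obtain three sets of results. Firstly, the pre-break and full-sample scores have no approximate root away from the truth, anywhere in $\mathbb R^p$. The same holds on any subsample once the predictor and instrument are restarted at its first date (Theorem 1).

Secondly, the post-break score as usually constructed can change sign elsewhere, and then the sup-Wald statistic diverges (Theorem 2). Pitman's representation of the three-dimensional Bessel process gives an explicit lower bound on the probability of this event (Theorem 3).

Thirdly, a more careful choice of root does not solve the problem at quantiles where the error density has nonzero slope. With positive probability there is a date with no approximate root near the truth (Theorem 4).

All limits are as $n\to\infty$. We write $\Rightarrow$ for weak convergence, "wpa1" for "with probability approaching one", and $\lesssim,\gtrsim$ for inequalities up to positive constants. The notation $A_n\prec a_n$, or $A_n=O_\prec(a_n)$, means that $\|A_n\|/a_n=O_P(n^\epsilon)$ for every $\epsilon>0$. A uniform statement refers to the supremum of this ratio.

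Section 2 sets out the model and the statistic, Section 3 states the results, and Section 4 concludes. Proofs are in the Appendix.

### 1.1 Literature Review

Firstly, the closest work is Lee (2016), who introduces the IVX-QR estimator and gives its full-sample mixed normal limit, and Katsouris (2023a). We know of no earlier proof that excludes distant minimisers, even on the full sample. Cai and Long (2026) study an IVX estimator for expectiles. Maynard et al. (2024) treat quantile predictability without instruments.

Secondly, break tests in the tradition of Andrews (1993) were extended to regression quantiles by Qu (2008). Hoga (2026) covers stationary and mildly integrated predictors and leaves local unit roots to future work. For conditional means, see Georgiev et al. (2018) and the subsample IVX statistics of Demetrescu et al. (2023) and Katsouris (2023b). The estimating equations in these papers are linear or come from convex problems, so our question does not arise there.

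Thirdly, Domínguez and Lobato (2004) show that an instrument can identify a nonlinear model locally but not globally. The failure found here is random even in the limit, and it occurs on only one side of the break.

Lastly, Lemma 1 is a quantitative finite-sum form of the positivity property behind the multipliers of Zames and Falb (1968) and Willems and Brockett (1968) in control theory. Proposition 1 is a discrete analogue of the regularised backward integral of Russo and Vallois (1993).

## 2 Econometric Environment and Testing Problem

### 2.1 Model and Assumptions

Fix $\tau\in(0,1)$. Under the null hypothesis of no break,
$$y_{t+1}=\alpha+\beta'x_t+u_{t+1},\qquad x_{t+1}=(I_p+C/n)x_t+v_{t+1},\qquad 0\le t<n,$$
where $x_0=0$, $C$ is a fixed diagonal matrix and $v_t=\sum_{j\ge0}\varphi_j\varepsilon_{t-j}$. When $p=1$ we write $C=c$.

**Assumption 1.**

(i) The vectors $(u_t,\varepsilon_t)$, $t\in\mathbb Z$, are i.i.d., have all moments, and have a bounded, continuous and positive joint density. Moreover $\mathbb E\varepsilon_t=0$.

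(ii) We have $\varphi_0=I_p$ and $\sum_j j\|\varphi_j\|<\infty$. The covariance matrix $\Omega$ of $\bar v_t=(\sum_j\varphi_j)\varepsilon_t$ is positive definite.

(iii) The distribution function $F$ of $u_t$ satisfies $F(0)=\tau$. Its density $f$ is positive, and $f,f',f''$ are bounded and continuous.

This allows endogeneity and includes jointly Gaussian innovations. Put $X_t=x_t/\sqrt n$, and let $X^n$ be the linear interpolation of the points $(t/n,X_t)$. Then $X^n\Rightarrow J$, where $dJ=CJ\,dr+dB$, $J(0)=0$, and $B$ is a Brownian motion with covariance $\Omega$ (Phillips, 1987; Phillips and Solo, 1992).

### 2.2 Estimation Methodology

The instrument is
$$z_0=0,\qquad z_t=\rho z_{t-1}+x_t-x_{t-1},\qquad \rho=1-1/k.$$

**Assumption 2.** We have $k=n^{\gamma_z}/|c_z|$ with $c_z<0$ and $2/3<\gamma_z<1$. The estimators $\hat\alpha$ and $\hat f$ satisfy $\hat\alpha-\alpha=O_P(n^{-1/2})$ and $\hat f\to f(0)$ in probability.

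This covers the customary choice $\gamma_z=0.95$. For a candidate date $\kappa$, define
$$S_1(\kappa,b)=\sum_{0\le t<\kappa}z_t\psi(y_{t+1}-\hat\alpha-b'x_t),\qquad S_2(\kappa,b)=\sum_{\kappa\le t<n}z_t\psi(y_{t+1}-\hat\alpha-b'x_t).$$
The IVX-QR estimator $\hat\beta_j(\kappa)$ is any minimiser of $\|S_j(\kappa,b)\|$ over $\mathbb R^p$. One exists because the score takes finitely many values.

We call $b$ an *approximate root* if the norm of the score at $b$ is at most $\sqrt{nk}$. The first order condition in Katsouris (2023a) requires the smaller order $o_P(\sqrt{nk})$.

### 2.3 Test Statistic

Fix $0<\eta<1/2$, and let $\Lambda=[\eta,1-\eta]$ and $\mathcal K=\{\kappa:\kappa/n\in\Lambda\}$. Let $M_j=\sum z_tx_t'$ and $Q_j=\sum z_tz_t'$, summed over subsample $j$. The statistics are
$$\mathcal W_n(\kappa)=\frac{\hat f^2}{\tau(1-\tau)}(\hat\beta_1-\hat\beta_2)'\Big[\sum_{j=1}^2M_j^{-1}Q_j(M_j^{-1})'\Big]^{-1}(\hat\beta_1-\hat\beta_2),\qquad \mathcal{SW}_n=\max_{\kappa\in\mathcal K}\mathcal W_n(\kappa).$$

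**Remark 1.** Katsouris (2023a) defines IVX-QR by this minimisation, but displays the subsample estimators in linear closed form and substitutes the quantile score in the proofs. We study the quantile estimators as defined. Our results do not concern the linear IVX estimator or his convex IVZ variant.

## 3 Roots of the IVX Score at a Fixed Quantile Level

Assumptions 1 and 2 and the null hypothesis are maintained throughout.

### 3.1 Preliminary Setting

Put $g=F-\tau$ and $G(x)=\int_0^xg$. The function $G$ is convex and nonnegative, and $\mathbb E\psi(u_t-q)=-g(q)$. The part of the predictor discarded by the filter, $\xi_t=x_t-z_t$, satisfies
$$\xi_{t+1}=\rho\xi_t+(1-\rho)x_t=\xi_t+z_t/k.\tag{3.1}$$

The following inequality is deterministic. It needs $\xi$ to start at zero, which fails on the post-break subsample.

**Lemma 1.** *Let $x_s,\dots,x_{m-1}$ be any real numbers. Let $\xi$ and $z=x-\xi$ obey (3.1) with $\xi_s=0$. Then*
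$$\sum_{t=s}^{m-1}z_tg(x_t)\ \ge\ \max\Big\{\sum_{t=s}^{m-1}\rho^{m-1-t}G(x_t),\ \ \rho\,\underline g\sum_{t=s}^{m-1}z_t^2\Big\},$$
*where $\underline g=\min\{g'(u):|u|\le\max_t|x_t|\}$. This holds for every nondecreasing $C^1$ function $g$ with $g(0)=0$.*

For $t\ge s$, define the restarted variables
$$x_t^s=x_t-x_s,\qquad z_t^s=z_t-\rho^{t-s}z_s.$$
They obey (3.1) with $\xi^s_t=x^s_t-z^s_t$ and $\xi_s^s=0$. For $s=0$ they are the original variables.

**Lemma 2.**

*(i) Uniformly in $s<t$, we have $z_t\prec\sqrt k$ and $z_t-z_s\prec\sqrt{t-s}$.*

*(ii) Uniformly in $0\le s\le i<j\le n$,*
$$\frac1{nk}\sum_{t=i}^{j-1}z^s_tz_t^{s\prime}=\frac{j-i}{2n}\,\Omega+o_P(1).$$

*(iii) For each $\epsilon>0$, wpa1, $\sum_{m-k\le t<m}(\omega'x_t-r)^2\ge n^{-\epsilon}k^2$ for all $k\le m\le n$, all unit vectors $\omega$ and all real $r$.*

*(iv) Jointly with $X^n\Rightarrow J$,*
$$(nk)^{-1/2}\sum_{t<\lfloor n\lambda\rfloor}z_t\psi(u_{t+1})\Rightarrow\{\tau(1-\tau)\Omega/2\}^{1/2}W(\lambda),$$
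*where $W$ is a standard Brownian motion independent of $J$.*

Let $a_n=n^{-1/2}\log n$. For $0\le s\le i<j\le n$, write $q_t=a+\delta'x_t^s$ and
$$N(a,\delta)=\sum_{t=i}^{j-1}z_t^s\psi(u_{t+1}-q_t),\qquad \bar N(\delta)=\sum_{t=i}^{j-1}z_t^sg(\delta'x_t^s).$$

**Lemma 3.** *The following hold uniformly in $s,i,j$, in $|a|\le a_n$, and in the stated range of $\delta$.*

*(i) For $\|\delta\|\le n^{p+4}$,*
$$N(a,\delta)+\bar N(\delta)\prec\sqrt{nk}\qquad\text{and}\qquad\sum_{t=i}^{j-1}\{\psi(u_{t+1}-q_t)+g(q_t)\}\prec\sqrt{j-i}.$$

*(ii) For $\sqrt n\|\delta\|\le k^{-1/5}$,*
$$N(a,\delta)+\bar N(\delta)=\sum_{t=i}^{j-1}z_t\psi(u_{t+1})+o_P(\sqrt{nk}).$$

*(iii) For $\|\delta\|>n^{p+4}$, we have $N(a,\delta)-N(a,n^{p+4}\delta/\|\delta\|)\prec\sqrt k$.*

### 3.2 Pre-Break and Restarted Subsamples

Let $\hat\mu_0=\hat\alpha$, and let $\hat\mu_s$ be estimators with
$$\max_s|\hat\mu_s-\alpha-\beta'x_s|=O_P(n^{-1/2}).$$
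Fitted values from ordinary quantile regression qualify, since its intercept and slope errors are $O_P(n^{-1/2})$ and $O_P(n^{-1})$ (Lee, 2016, Theorem 2.1). Define
$$S^{s,m}(b)=\sum_{t=s}^{m-1}z^s_t\psi(y_{t+1}-\hat\mu_s-b'x_t^s),\qquad M^{s,m}=\sum_{t=s}^{m-1}z_t^sx_t^{s\prime}.$$
Thus $S^{0,\kappa}$ is the pre-break score and $S^{0,n}$ is the full-sample score.

**Theorem 1.** *Let $p\ge1$. The following hold uniformly over $0\le s<m\le n$ with $m-s\ge\eta n$.*

*(i) Every approximate root $b\in\mathbb R^p$ of $S^{s,m}$ satisfies $b-\beta\prec(nk)^{-1/2}$. Moreover $\min_b\|S^{s,m}(b)\|=o_P(\sqrt{nk})$.*

*(ii) We have $(M^{s,m})^{-1}=O_P(1/(nk))$, and every global minimiser $\hat\beta^{s,m}$ of $\|S^{s,m}\|$ satisfies*
$$f(0)M^{s,m}(\hat\beta^{s,m}-\beta)=\sum_{t=s}^{m-1}z_t\psi(u_{t+1})+o_P(\sqrt{nk}).$$

**Corollary 1.** *Let $\mathcal{SW}^*_n$ be the sup-Wald statistic in which $\hat\beta_2$, $M_2$ and $Q_2$ are computed from the variables restarted at $\kappa$. For every $x$,*
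$$\limsup_n\mathbb P(\mathcal{SW}_n^*\ge x)\le\mathbb P\Big(\sup_{\lambda\in\Lambda}\Big\{\frac{\|W(\lambda)\|^2}{\lambda}+\frac{\|W(1)-W(\lambda)\|^2}{1-\lambda}\Big\}\ge x\Big).$$

The restarted statistic is therefore bounded in probability, and it has conservative critical values that do not depend on $C$.

### 3.3 The Post-Break Subsample

From now on $p=1$. For a continuous path $x$, define
$$D(\lambda,h;x)=\frac{G(hx(1))-G(hx(\lambda))}{h^2}+\frac\Omega2\int_\lambda^1f(hx(r))\,dr,\tag{3.2}$$
and write $D(\lambda,h)=D(\lambda,h;J)$. The value at $h=0$ is defined by continuity, so that
$$D(\lambda,0)=\tfrac12f(0)\{J(1)^2-J(\lambda)^2+\Omega(1-\lambda)\}.\tag{3.3}$$
The sample counterpart is
$$D_n(\kappa,h)=\frac1{k\sqrt n}\sum_{t=\kappa}^{n-1}z_t\int_0^{X_t}f(hy)\,dy,\qquad\text{with}\quad D_n(\kappa,0)=\frac{f(0)M_2}{nk}.$$

**Proposition 1.** *Uniformly in $\kappa$ and in $h$ on compact sets,*
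$$S_2(\kappa,\beta+h/\sqrt n)=-k\sqrt n\,hD_n(\kappa,h)+O_\prec(\sqrt{nk}).$$
*In the same sense, $D_n(\kappa,h)-D(\kappa/n,h;X^n)$ and its derivative in $h$ are $o_P(1)$.*

**Remark 2.** By Itô's formula,
$$hD(\lambda,h)=\int_\lambda^1g(hJ)\,dJ+\Omega h\int_\lambda^1f(hJ)\,dr,$$
which is the backward Itô integral of $g(hJ)$. Local theory sees only its slope $D(\lambda,0)$ at the origin. The only negative term in (3.2) comes from the value of $J$ at the start of the subsample. Before the break, that value is zero.

### 3.4 Asymptotic Theory for the Sup IVX-Wald Statistic

For $0<\bar h\le\infty$, let $\mathcal E(\bar h)$ be the event that, for some $\lambda\in\Lambda$, the function $D(\lambda,\cdot)$ takes both signs on $(-\bar h,\bar h)$.

**Theorem 2.** *Let $\hat\beta_2(\kappa)$ minimise $|S_2(\kappa,\cdot)|$ over $\mathbb R$, or over any set containing $\{b:\sqrt n|b-\beta|<\bar h\}$. For any critical values $K_n=o_P(k)$, possibly data dependent,*
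$$\liminf_n\mathbb P(\mathcal{SW}_n>K_n)\ \ge\ \mathbb P(\mathcal E(\bar h))\ >\ 0.$$

In particular $\mathcal{SW}_n$ is not bounded in probability. The local unit root case of Theorem 1 in Katsouris (2023a) therefore fails for the IVX-QR estimator. It fails even if the search is confined to an arbitrarily small $n^{-1/2}$-neighbourhood of the true slope.

**Theorem 3.** *For $c\le0$, every $\tau$ and every law allowed by Assumption 1,*
$$\mathbb P(\mathcal E(\infty))\ge1-e^{|c|/2}(1-P_\eta),\qquad P_\eta=\frac\pi4\int_{\sqrt{\eta/(1-\eta)}}^{\sqrt{(1-\eta)/\eta}}\frac{\tanh^2(\pi s)}{1+s^2}\,ds.$$
*Moreover $P_{0.15}>0.58$, and $P_\eta\to1$ as $\eta\to0$.*

With 15% trimming, the asymptotic null rejection probability thus exceeds 0.58 at $c=0$ and 0.30 at $c=-1$, whatever the nominal level.

One might respond by always taking the root nearest to a preliminary estimate. The next result shows that there may be no nearby root to take.

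**Theorem 4.** *Suppose $f'(0)\ne0$. There are $d,\pi_0>0$ such that, with probability at least $\pi_0-o(1)$, some $\kappa\in\mathcal K$ has both of the following properties.*

*(i) The score $S_2(\kappa,\cdot)$ has no approximate root within $d/\sqrt n$ of $\beta$.*

*(ii) Any approximate roots of $S_1(\kappa,\cdot)$ and $S_2(\kappa,\cdot)$, used as estimators, give $\mathcal W_n(\kappa)\gtrsim k^{1/3}$.*

For Gaussian errors this applies at every quantile except the median.

## 4 Conclusion

The IVX quantile score identifies the slope globally on a subsample where the predictor and the instrument both start from zero. Splitting the sample destroys this property after the break, and the supremum over dates turns the resulting extra roots into false rejections. Restarting both variables restores it.

The results have several limits. We assume i.i.d. innovations and do not treat mildly integrated predictors. The negative results concern one predictor, and the bound in Theorem 3 is not claimed to be sharp. We have not determined how often a spurious root is selected at a single prespecified date. Nor have we studied finite-sample performance or the power of the restarted test.

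## 5 Appendix

### 5.1 Proofs of the main results

#### 5.1.1 Proof of Lemma 1

Convexity gives $z_tg(x_t)\ge G(x_t)-G(\xi_t)$. Since $\xi_t=(1-\rho)\sum_{s\le i<t}\rho^{t-1-i}x_i$ and $G(0)=0$, Jensen's inequality gives
$$\sum_{t=s}^{m-1}G(\xi_t)\le\sum_{i=s}^{m-1}(1-\rho^{m-1-i})G(x_i).$$
This proves the first bound.

For the second, use $z_t=k(\xi_{t+1}-\xi_t)$ and $x_t-\xi_{t+1}=\rho z_t$ to get
$$z_tg(x_t)=z_tg(\xi_{t+1})+z_t\{g(x_t)-g(\xi_{t+1})\}\ge k\{G(\xi_{t+1})-G(\xi_t)\}+\rho\underline gz_t^2.$$
The first terms on the right sum to $kG(\xi_m)\ge0$. ∎

#### 5.1.2 Proof of Theorem 1 and Corollary 1

Take $(i,j)=(s,m)$ in Lemma 3. Then $S^{s,m}(\beta+\delta)=N(a,\delta)$ with $a=\hat\mu_s-\alpha-\beta'x_s$, and $|a|\le a_n$ for all $s$ wpa1. Let
$$f_*=\min\{f(u):|u|\le2\max_t\|X_t\|\},$$
so that $1/f_*=O_P(1)$. Write $\delta=r\omega$ with $\|\omega\|=1$, and apply Lemma 1 to the sequence $r\omega'x_t^s$.

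If $r\le n^{-1/2}$, the second bound of Lemma 1 and Lemma 2(ii) give, wpa1,
$$\omega'\bar N(r\omega)\gtrsim f_*\,nk\,r.\tag{5.1}$$

If $r\ge n^{-1/2}$, convexity gives $G(rx)/r\ge\sqrt n\,G(x/\sqrt n)\ge f_*x^2/(2\sqrt n)$ at $x=\omega'x^s_t$. Keep the terms with $t\ge m-k$ in the first bound of Lemma 1; their weights are bounded below. By Lemma 2(iii), wpa1,
$$\omega'\bar N(r\omega)\gtrsim f_*n^{-\epsilon}k^2/\sqrt n=f_*\sqrt{nk}\;n^{-\epsilon}k^{3/2}/n.$$
Since $\gamma_z>2/3$, this exceeds $\sqrt{nk}$ by a power of $n$ when $\epsilon$ is small.

By Lemma 3(i) and (iii), wpa1 no approximate root has $r\ge n^{-1/2}$. By (5.1) and Lemma 3(i), every approximate root then has $r\prec(nk)^{-1/2}$.

Write $M=M^{s,m}$ and $U=\sum_{t=s}^{m-1}z_t\psi(u_{t+1})$. On the ball $\|\delta\|\le n^\epsilon(nk)^{-1/2}$, Taylor's theorem gives
$$\bar N(\delta)-f(0)M\delta\prec n^{1+2\epsilon}/\sqrt k,$$
which is $o_P(\sqrt{nk})$ for small $\epsilon$. Lemma 3(ii) now yields, uniformly on this ball,
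$$S^{s,m}(\beta+\delta)=U-f(0)M\delta+o_P(\sqrt{nk}).\tag{5.2}$$

Lemma 1 with $g(x)=x$ gives $\omega'M\omega\ge\rho\sum(\omega'z^s_t)^2\gtrsim nk$, so $M^{-1}=O_P(1/(nk))$. Lemma 2(iv) gives $U=O_P(\sqrt{nk})$. Hence $M^{-1}U/f(0)$ lies in the ball wpa1, and the score there is $o_P(\sqrt{nk})$.

The score at a global minimiser is no larger. The minimiser is therefore an approximate root and lies in the ball, where (5.2) gives part (ii).

For the corollary, stack the vectors $e_j=Q_j^{-1/2}M_j(\hat\beta_j-\beta)$ into $e$, and put $A=[M_1^{-1}Q_1^{1/2},\,-M_2^{-1}Q_2^{1/2}]$. The quadratic form in $\mathcal W_n$ equals $e'A'(AA')^{-1}Ae$, which is at most $\|e\|^2$. By part (ii) and Lemma 2(ii) and (iv), the process $\hat f^2\|e\|^2/\{\tau(1-\tau)\}$ converges weakly on $\Lambda$ to the expression in braces in the corollary. The portmanteau theorem finishes the proof. ∎

#### 5.1.3 Proof of Proposition 1

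The first claim is Lemma 3(i) with $(s,i,j)=(0,\kappa,n)$.

For the second, put $\zeta_t=z_t/\sqrt n$ and $\Xi_t=\xi_t/\sqrt n$. Then $X_t=\Xi_t+\zeta_t$ and $\Xi_{t+1}-\Xi_t=\zeta_t/k$. If $\Phi''$ is locally Lipschitz, then on any event where $X^n$ is bounded,
$$\frac{\zeta_t}k\Phi'(X_t)=\Phi(\Xi_{t+1})-\Phi(\Xi_t)+\frac{\zeta_t^2}k\Phi''(X_t)+O\Big(\frac{|\zeta_t|^3}k+\frac{\zeta_t^2}{k^2}\Big).$$

By Lemma 2, $\max_t|\zeta_t|=o_P(1)$ and $\sum_{t<nr}\zeta_t^2/k\to\Omega r/2$ uniformly in $r$, in probability. Since $X^n$ is tight in $C[0,1]$, summation gives
$$\frac1k\sum_{t=\kappa}^{n-1}\zeta_t\Phi'(X_t)=\Phi(X_n)-\Phi(X_\kappa)+\frac\Omega2\int_{\kappa/n}^1\Phi''(X^n(r))\,dr+o_P(1).$$
The error is uniform in $\kappa$ and over families of functions $\Phi$ with common local bounds. Apply this to $\Phi(x)=G(hx)/h^2$ and to its derivative in $h$. Their second derivatives in $x$ are $f(hx)$ and $xf'(hx)$. ∎

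#### 5.1.4 Proof of Theorem 2

The score is a step function, so the minimiser goes wherever a step lands nearest to zero. We find dates at which the score is unusually small near a spurious root. We then show that it cannot be as small near the true slope at all of those dates.

**Step 1: Reduction.** Take $d>0$ and nondegenerate closed intervals $I\subset\Lambda$ and $H=[h_1,h_2]\subset(-\bar h,\bar h)\setminus\{0\}$. Let $O$ be the open set of continuous paths $x$ such that, for every $\lambda\in I$:

- $D(\lambda,h_1;x)$ and $D(\lambda,h_2;x)$ have opposite signs;
- $|D(\lambda,h;x)|>d$ for $h\in[-d,d]\cup\{h_1,h_2\}$;
- $|hx(\lambda)|>2d$ for $h\in H$.

On $\mathcal E(\bar h)$, the function $D(\lambda,\cdot)$ takes both signs for all $\lambda$ in some interval. Almost surely neither $J$ nor $D(\cdot,0)$ vanishes on an interval, so we may choose such a $\lambda$ where both are nonzero. Take one endpoint of $H$ where $D(\lambda,\cdot)$ has the sign opposite to $D(\lambda,0)$, and take the other close to zero on the same side.

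It follows that, up to a null set, $\mathcal E(\bar h)$ is covered by countably many events $\{J\in O\}$ with rational parameters. By the portmanteau theorem applied to finite unions, it suffices to show that $\mathcal{SW}_n\gtrsim k$ on $\{X^n\in O\}$, outside an event of vanishing probability. Steps 2 to 5 are understood in this sense.

**Step 2: Preparation.** Put $w=k^{1/5}$, $\ell=\lfloor k^{1/3}\rfloor$ and
$$\mathsf S_\kappa(a,h)=\sum_{t=\kappa}^{n-1}z_t\psi(u_{t+1}-a-hX_t),\qquad|a|\le a_n.$$
We say that a date $t$ lies in an interval when $t/n$ does. By Lemma 3(i) and Proposition 1, for all $\kappa$ in $I$ and all $|a|\le a_n$,
$$\mathsf S_\kappa(a,h_1)\,\mathsf S_\kappa(a,h_2)<0,\qquad|\mathsf S_\kappa(a,h)|>3w\quad\text{for }k^{-0.48}\le|h|\le d.\tag{5.3}$$

Fix disjoint subintervals $I_1<I_1'<\dots<I_{300}<I'_{300}$ of $I$, and let
$$T_j=\{t\text{ in }I_j':\ k^{-0.47}<|u_{t+1}|<d,\ |\varepsilon_{t+1}|\le1\},\qquad T=\bigcup_jT_j.$$
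The following hold wpa1.

(a) We have $\max_t|X_t|\le\log n$, and $|z_t-z_s|\le w/\log n$ whenever $|t-s|\le\ell$.

(b) In the middle third of each of the 600 intervals, $z$ changes sign and $\sum z_t^2\gtrsim nk$.

(c) The number of $t$ with $|u_t|\le k^{-0.47}$ is $\lesssim nk^{-0.47}$. Any $\ell$ consecutive dates in $I_j'$ contain $\gtrsim\ell$ elements of $T_j$.

Property (a) follows from Lemma 2(i), and (c) from Hoeffding's inequality. The sum in (b) is covered by Lemma 2(ii). If $z$ kept one sign on an interval, then $\xi$ would be monotone there. This has vanishing probability because $\xi/\sqrt n\Rightarrow J$.

**Step 3: Small values near a spurious root.** We claim that for each $j$ and each $|a|\le a_n$, some $\kappa$ in $I_j$ satisfies
$$\min_{h\in H}|\mathsf S_\kappa(a,h)|\le3w.\tag{5.4}$$

By (a) and (b), the middle third of $I_j$ contains a date $s$ with $|z_s|=2w+o(w)$. Moreover $z_t=z_s+o(w)$ for $|t-s|\le\ell$.

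Almost surely no three points $(x_t,u_{t+1})$ are collinear. The jumps of $\mathsf S_s(a,\cdot)$ are therefore at most $2\max_t|z_t|\prec\sqrt k$. By (5.3), some $h\in H$ has $|\mathsf S_s(a,h)|\le2\max_t|z_t|$.

For this $h$ and $|t-s|\le\ell$, the numbers $g(a+hX_t)$ have a common sign and modulus at least $\min\{g(d),-g(-d)\}>0$. The second bound in Lemma 3(i) gives
$$\mathsf S_{s-\ell}(a,h)-\mathsf S_s(a,h)=-z_s\sum_{t=s-\ell}^{s-1}g(a+hX_t)+o_P(w\ell).$$
The same formula, summed over $s\le t<s+\ell$, holds for $\mathsf S_s-\mathsf S_{s+\ell}$.

These two differences have the same sign and modulus $\gtrsim k^{8/15}$, which dominates $|\mathsf S_s(a,h)|$. Hence $\mathsf S_{s-\ell}(a,h)$ and $\mathsf S_{s+\ell}(a,h)$ have opposite signs. Between these dates each step in $\kappa$ has size at most $3w$. This proves (5.4).

**Step 4: Anti-concentration near the true slope.** Let $\mathcal G$ be generated by all innovations except the signs of $u_{t+1}$ for $t\in T$. The set $T$, the event $\{X^n\in O\}$ and properties (a)–(c) are $\mathcal G$-measurable.

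Given $\mathcal G$, the omitted signs are independent. Their probabilities are bounded away from 0 and 1, because the joint density is positive and continuous.

Put $Y_j=\sum_{t\in T_j}z_t\psi(u_{t+1})$. Esseen's (1966) inequality bounds $\sup_y\mathbb P(|Y-y|\le3w)$ by a universal constant times $w\int_{|\theta|\le1/w}|\mathbb Ee^{i\theta Y}|\,d\theta$. Thus, for some $c_1>0$,
$$\sup_y\mathbb P(|Y_j-y|\le3w\mid\mathcal G)\lesssim w\int_{|\theta|\le1/w}\exp\Big\{-c_1\sum_{t\in T_j}\sin^2(\theta z_t/2)\Big\}d\theta.$$

Let $z^*$ be the maximum of $|z_t|$ in $I_j'$. Comparing terms within blocks of length $\ell$, properties (a)–(c) give $\sum_{T_j}z_t^2\gtrsim nk$. So for $|\theta|\le1/z^*$, the sum in the exponent is $\gtrsim\theta^2nk$.

For $1/z^*\le|\theta|\le1/w$, properties (a) and (b) provide $\ell$ consecutive dates in $I'_j$ on which $|\theta z_t|=1+o(1)$. By (c), the sum in the exponent is then $\gtrsim\ell$. Combining the two ranges,
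$$\sup_y\mathbb P(|Y_j-y|\le3w\mid\mathcal G)\lesssim w/\sqrt{nk}.\tag{5.5}$$

Now fix a $\mathcal G$-measurable $a$ with $|a|\le a_n$. For $h\in H$ and $t\in T$ we have $|a+hX_t|>d>|u_{t+1}|$, so $\mathsf S_\kappa(a,h)$ is $\mathcal G$-measurable. Let $\kappa_j$ be the first date in $I_j$ satisfying (5.4), or the first date in $I_j$ if there is none. It too is $\mathcal G$-measurable.

For $|h|\le k^{-0.48}$ we have $|a+hX_t|\le k^{-0.47}$ for all $t$. Hence
$$\mathsf S_{\kappa_j}(a,h)=Y_j+Y_{j+1}+\dots+Y_{300}+V_j(h).$$
Here $V_j$ is $\mathcal G$-measurable, and by (c) it takes $\lesssim nk^{-0.47}$ values.

Let $A_j$ be the event that $|\mathsf S_{\kappa_j}(a,h)|\le3w$ for some $|h|\le k^{-0.48}$. By (5.5) and $\sqrt n\lesssim k^{3/4}$,
$$\mathbb P(A_j\mid\mathcal G,Y_{j+1},\dots,Y_{300})\lesssim nk^{-0.47}\frac{w}{\sqrt{nk}}=\sqrt n\,k^{-0.77}\lesssim k^{-0.02}.$$
The conditioning variables determine $A_{j+1},\dots,A_{300}$. Therefore $\mathbb P(\bigcap_jA_j\mid\mathcal G)\lesssim k^{-6}\lesssim n^{-4}$.

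**Step 5: The estimated intercept.** For every $\kappa$, consider the sets of values of $\mathsf S_\kappa(a,\cdot)$ on $H$ and on $[-k^{-0.48},k^{-0.48}]$. They depend on $a$ only through the ordering, ties included, of the numbers
$$h_1,\quad h_2,\quad\pm k^{-0.48},\quad(u_{t+1}-a)/X_t\quad(1\le t<n,\ t\notin T).$$
These are at most $n+4$ affine functions of $a$, all $\mathcal G$-measurable. So at most $n^3$ orderings occur, and each has a $\mathcal G$-measurable representative among the crossing points, the endpoints $\pm a_n$ and the midpoints between them.

A union bound shows that, wpa1, for every $|a|\le a_n$ some $A_j$ fails. This applies in particular to $a=\hat\alpha-\alpha$.

At the corresponding date $\kappa_j$, the modulus of the score exceeds $3w$ for all $|h|\le d$, by (5.3). By (5.4), it is at most $3w$ somewhere in $H$. Hence $\sqrt n|\hat\beta_2-\beta|>d$.

Theorem 1 gives $\sqrt n(\hat\beta_1-\beta)=o_P(1)$ and, by its proof, $M_1\gtrsim nk$. Also $Q_1,Q_2\lesssim nk$, and $|M_2|\gtrsim nk$ because $|D_n(\kappa_j,0)|>d/2$. Thus $\mathcal W_n(\kappa_j)\gtrsim k$.

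**Step 6: Positive probability.** Fix $h\in(0,\bar h)$. Take a path with $x(0)=0$, $x(1/2)=1$ and $x(1)=1-\epsilon$. For small $\epsilon>0$, (3.3) gives $D(1/2,0;x)>0$, while $G(hx(1))<G(hx(1/2))$.

Keeping the path at a suitable high level on most of $(1/2,1)$ makes the integral in (3.2) as small as we wish. Then $D(1/2,h;x)<0$. Both inequalities persist in a uniform neighbourhood of $x$, which has positive probability under the law of $J$. ∎

#### 5.1.5 Proof of Theorem 3

By rescaling $h$ we may take $\Omega=1$. First let $c=0$. Write $L^y$ for the local time of $J$ at $y$, and put $L=L^0$.

As $h\to\infty$, we have $\{G(hx)+G(-hx)\}/h\to|x|$. The occupation formula gives
$$h\int_\lambda^1f(\pm hJ)\,dr=\int f(\pm u)\{L^{u/h}(1)-L^{u/h}(\lambda)\}\,du\to L(1)-L(\lambda).$$
Consequently
$$h\{D(\lambda,h)+D(\lambda,-h)\}\to R(1)-R(\lambda),\qquad R=|J|+L.\tag{5.6}$$
By the theorems of Lévy and Pitman (1975), $R$ is a three-dimensional Bessel process started at zero (Revuz and Yor, 1999, Chapter VI).

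Let $\sigma$ be the first time at which $R$ reaches $R(1)$. We show that $\eta<\sigma<1-\eta$ implies $\mathcal E(\infty)$ almost surely.

By the Markov property, $R(1)$ is almost surely neither the maximum nor the minimum of $R$ on any rational interval in $[0,1)$. So $R(1)-R(\lambda)$ takes both signs in every neighbourhood of $\sigma$.

Next, suppose that $R(\lambda)=R(1)$ and $D(\lambda,0)=0$ for some $\lambda\in(0,1)$. By (3.3), $J(\lambda)\ne0$, so $L(\lambda)=L(q)$ for some rational $q\in(\lambda,1)$. With $V=|J(1)|+L(1)-L(q)$, the two equations become
$$\lambda=1+J(1)^2-V^2,\qquad|J(\lambda)|=V.$$
Given the path on $[q,1]$, both $V$ and this $\lambda$ are fixed, while $J(\lambda)$ has a continuous law. The event therefore has probability zero. Hence $D(\sigma,0)\neq0$ almost surely.

We can thus choose $\lambda\in\Lambda$ near $\sigma$ at which $R(1)-R(\lambda)$ and $D(\lambda,0)$ have opposite signs. By (5.6), $D(\lambda,\cdot)$ takes both signs.

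It remains to find the law of $\sigma$. We use three standard facts (Revuz and Yor, 1999; Biane et al., 2001):

- The transition density of $R$ satisfies $p_s(r,r)=(1-e^{-2r^2/s})/\sqrt{2\pi s}$.
- The hitting time $\Theta_r$ of level $r$ has the law of $r^2\Theta_1$.
- Its Laplace transform is given by $\mathbb Ee^{-\theta^2\Theta_1/2}=\theta/\sinh\theta$.

Since $\theta/\sinh\theta$ is the characteristic function of a logistic law, the last fact gives
$$\mathbb E\big[(2\pi\Theta_1)^{-1/2}e^{-y^2/(2\Theta_1)}\big]=\tfrac\pi4\operatorname{sech}^2(\pi y/2).$$

Given $R(1)=r$, the law of the path up to time $t<1$ has density $p_{1-t}(R(t),r)/p_1(0,r)$ relative to its unconditional law. Optional stopping then yields
$$\mathbb P(\sigma\in dt,\,R(1)\in dr)=\mathbb P(\Theta_r\in dt)\,p_{1-t}(r,r)\,dr.$$
Integrate over $r$, substituting $t=r^2\Theta_1$. The density of $\sigma$ on $(0,1)$ is
$$\frac1{2\sqrt{t(1-t)}}\,\mathbb E\Big[\frac{1-e^{-2t/\{(1-t)\Theta_1\}}}{\sqrt{2\pi\Theta_1}}\Big]=\frac{\pi\tanh^2\big(\pi\sqrt{t/(1-t)}\big)}{8\sqrt{t(1-t)}}.$$
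The substitution $s=\sqrt{t/(1-t)}$ gives $\mathbb P(\eta<\sigma<1-\eta)=P_\eta$.

Away from time zero, $R$ is absolutely continuous with respect to Brownian motion. It therefore almost surely does not attain its maximum over $[0,1]$ at time 1. Hence $0<\sigma<1$ almost surely, and $P_\eta\to1$.

On the range of integration, $(1+s^2)^{-1}\le1-\eta$. Using $\tanh^2=1-\operatorname{sech}^2$, we obtain
$$P_\eta\ge\frac{\pi^2}8-\frac\pi2\arcsin\sqrt\eta-\frac{1-\eta}4\Big\{1-\tanh\Big(\pi\sqrt{\tfrac\eta{1-\eta}}\Big)\Big\}.$$
At $\eta=0.15$, the right side exceeds $1.2337-0.6248-0.0284>0.58$.

Finally, for $c<0$ the density of the law of $J$ with respect to Wiener measure is
$$\exp\Big\{\frac c2\big(J(1)^2-1\big)-\frac{c^2}2\int_0^1J^2\,dr\Big\}\le e^{|c|/2}.$$
Apply this bound to the complement of $\mathcal E(\infty)$. ∎

#### 5.1.6 Proof of Theorem 4

Differentiating (3.2) gives
$$\partial_hD(\lambda,0;x)=f'(0)\Big\{\frac{x(1)^3-x(\lambda)^3}6+\frac\Omega2\int_\lambda^1x(r)\,dr\Big\}.$$
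Take a path with $x(0)=x(\eta)=x(1)=0$ and $x(1-\eta)^2>\Omega\eta$. Add a tall bump inside $(1-\eta,1)$ with the sign of $f'(0)$. For small $d>0$, all paths in a neighbourhood $O$ of the resulting path satisfy
$$D(\eta,0;x)>d,\qquad D(1-\eta,0;x)<-d,\qquad\partial_hD>2d\ \text{ on }\Lambda\times[-d,d].$$

Put $U_\kappa=(nk)^{-1/2}\sum_{t=\kappa}^{n-1}z_t\psi(u_{t+1})$. By Lemma 2(iv), the event $\{X^n\in O,\ \max_{\mathcal K}U_\kappa<-2\}$ has probability at least $\pi_0-o(1)$ for some $\pi_0>0$. We work on this event, discarding sets of vanishing probability.

By Proposition 1, $D_n(\kappa,0)$ passes from above $d/2$ to below $-d/2$ as $\kappa$ runs through $\mathcal K$. Its steps have size $f(0)|z_\kappa x_\kappa|/(nk)\prec(nk)^{-1/2}$. So some $\kappa\in\mathcal K$ satisfies $k^{-1/3}\le D_n(\kappa,0)\le2k^{-1/3}$.

At that date, for $|h|\le d$,
$$hD_n(\kappa,h)\ge dh^2-2k^{-1/3}|h|\ge\tfrac d2h^2-\tfrac2dk^{-2/3}.$$
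For $|h|\le k^{-1/5}$, Lemma 3(ii) gives
$$S_2(\kappa,\beta+h/\sqrt n)/\sqrt{nk}=U_\kappa-\sqrt k\,hD_n(\kappa,h)+o_P(1)\le-2+o_P(1).$$
For $k^{-1/5}\le|h|\le d$, we have $\sqrt k\,hD_n(\kappa,h)\gtrsim k^{1/10}$. This dominates the normalised error in Proposition 1, which is $O_\prec(1)$. Part (i) follows.

By (i) and Theorem 1(i), approximate roots of the two scores differ by at least $d/(2\sqrt n)$. Since $M_2\gtrsim nk^{2/3}$ and $M_1\gtrsim nk$, the variance term in $\mathcal W_n(\kappa)$ is $\lesssim1/(nk^{1/3})$. This proves (ii). ∎

### 5.2 Proofs of the auxiliary results

#### 5.2.1 Proof of Lemma 2

The Beveridge–Nelson decomposition reads $v_t=\bar v_t+\tilde\varepsilon_{t-1}-\tilde\varepsilon_t$, where $\tilde\varepsilon_t$ is stationary with all moments (Phillips and Solo, 1992). Put $\bar z_t=\sum_{i=1}^t\rho^{t-i}\bar v_i$. Since $\max_t\|x_t\|=O_P(\sqrt n)$, summation by parts gives, uniformly,
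$$x_t-x_s=\sum_{i=s+1}^t\bar v_i+O_\prec\Big(1+\frac{t-s}{\sqrt n}\Big),\qquad z_t=\bar z_t+O_\prec\Big(1+\frac k{\sqrt n}\Big).\tag{5.7}$$

*(i)* Rosenthal's inequality and a union bound give $\bar z_t\prec\sqrt k$ and $x_t-x_s\prec\sqrt{t-s}$. This bounds $z_t$, and hence also $z_t-z_s$ when $t-s>k$. For $t-s\le k$, use $z_t-z_s=x_t-x_s-k^{-1}\sum_{i=s}^{t-1}z_i$.

*(ii)* Sum the identity
$$\bar z_t\bar z_t'-\rho^2\bar z_{t-1}\bar z_{t-1}'=\bar v_t\bar v_t'+\rho(\bar z_{t-1}\bar v_t'+\bar v_t\bar z_{t-1}').$$
By Doob's inequality, the martingale terms are uniformly $O_P(\sqrt{nk})$. Thus $(1-\rho^2)\sum_{t<j}\bar z_t\bar z_t'=j\Omega+o_P(n)$ uniformly in $j$, and $1-\rho^2\sim2/k$. Replacing $\bar z$ by $z$ costs $o_P(nk)$ by (5.7). Replacing $z$ by $z^s$ costs $O_\prec(k^2)$.

*(iii)* We may take $\epsilon$ small. Let $\ell=\lfloor kn^{-\epsilon/2}\rfloor$. The sum in question is at least $\frac14\sum\{\omega'(x_{t+\ell}-x_t)\}^2$, taken over pairs $t,t+\ell$ inside the window.

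By (5.7), each increment is a sum of $\ell$ consecutive $\bar v_i$, up to a uniform error $o_P(\sqrt\ell)$. Each residue class modulo $\ell$ contains of the order of $n^{\epsilon/2}$ independent such sums. By Rosenthal's inequality, the average of their outer products exceeds $\ell\Omega/2$, except with probability smaller than any power of $n$. A union bound over windows and classes shows that the sum is $\gtrsim k\ell$, which suffices.

*(iv)* Apply the martingale functional central limit theorem to the increments
$$\big(n^{-1/2}\bar v_{t+1},\ (nk)^{-1/2}z_t\psi(u_{t+1})\big).$$
Parts (i) and (ii) give the Lindeberg condition and the variances. The predictable cross-variation is of order $\|\sum z_t\|/(n\sqrt k)$. By (3.1), this is $O_P(\sqrt{k/n})$, which tends to zero. ∎

#### 5.2.2 Proof of Lemma 3

Put $e_t(q)=\psi(u_{t+1}-q)+g(q)$. For fixed $(s,a,\delta)$, the variables $e_t(q_t)$ are martingale differences bounded by one. When $|q_t|\le k^{-1/6}$, the difference $e_t(q_t)-e_t(0)$ has conditional variance $\lesssim k^{-1/6}$. Truncate the predictable weights $z^s_t$ at $n^\epsilon\sqrt k$, which changes nothing wpa1.

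Freedman's (1975) inequality states that a martingale with increments bounded by $B$ and predictable variation at most $V$ exceeds $x$ in modulus with probability at most $2\exp\{-x^2/(2V+2Bx)\}$. A union bound therefore gives
$$\sum e_t(q_t)\prec\sqrt{j-i},\qquad\sum z_t^se_t(q_t)\prec\sqrt{nk},$$
$$\sum z_t^s\{e_t(q_t)-e_t(0)\}\mathbb 1\{|q_t|\le k^{-1/6}\}\prec\sqrt{nk}\,k^{-1/12}.$$
These bounds are uniform in $s,i,j$ and over a grid of mesh $n^{-4}$ in $\{|a|\le1,\ \|\delta\|\le n^{p+4}\}$. In the range of part (ii), all the indicators equal one wpa1.

Moving to the nearest grid point changes every $q_t$ by at most $n^{-2}$ wpa1. At a given grid point, the probability that $\nu$ or more dates satisfy $|u_{t+1}-q_t|\le n^{-2}$ is $O(n^{-\nu})$. For a large constant $\nu$, wpa1 this happens at no grid point and for no $s$. The discretisation error is thus at most a constant times the largest weight, and the bounds extend off the grid.

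Replacing $g(q_t)$ by $g(\delta'x_t^s)$ costs at most a constant times $a_n\sum\|z^s_t\|\prec\sqrt{nk}$. This proves (i).

In the range of (ii), the same replacement costs
$$af(0)\sum z_t^s+O\Big(a_nk^{-1/6}\sum\|z_t^s\|\Big)=o_P(\sqrt{nk}),$$
because $\sum z^s_t=O_P(k\sqrt n)$ by (3.1). By Hoeffding's inequality, replacing $z^s_t$ by $z_t$ in $\sum z_t^se_t(0)$ costs $z_s\sum\rho^{t-s}\psi(u_{t+1})\prec k$. This proves (ii).

For (iii), note that wpa1 all $|u_t|$ and $\|\varepsilon_t\|$ with $1\le t\le n$ are at most $n$. Fix a unit vector $\omega$ and $t>s$. Given the past, the event
$$\{|\omega'x^s_t|\le2n^{-p-2},\ |u_t|\le n,\ \|\varepsilon_t\|\le n\}$$
has probability $\lesssim n^{-2}$, because the joint density is bounded.

Apply the counting argument above to a net of mesh $n^{-p-3}$ on the sphere. Wpa1, for every $s$ and $\omega$, only a bounded number of dates have $|\omega'x_t^s|\le n^{-p-2}$. At all other dates, $\psi(u_{t+1}-a-r\omega'x_t^s)$ is constant for $r\ge n^{p+4}$. The exceptional dates contribute $O_\prec(\sqrt k)$. ∎

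## References

Andrews, D. W. K. (1993). Tests for parameter instability and structural change with unknown change point. *Econometrica*, 61, 821–856.

Biane, P., Pitman, J. and Yor, M. (2001). Probability laws related to the Jacobi theta and Riemann zeta functions, and Brownian excursions. *Bulletin of the American Mathematical Society*, 38, 435–465.

Cai, Z. and Long, W. (2026). A robust inference for predictive expectile regression: An IVX-based approach. Working paper, University of Kansas.

Demetrescu, M., Georgiev, I., Rodrigues, P. M. M. and Taylor, A. M. R. (2023). Extensions to IVX methods of inference for return predictability. *Journal of Econometrics*, 237.

Domínguez, M. A. and Lobato, I. N. (2004). Consistent estimation of models defined by conditional moment restrictions. *Econometrica*, 72, 1601–1615.

Esseen, C.-G. (1966). On the Kolmogorov–Rogozin inequality for the concentration function. *Zeitschrift für Wahrscheinlichkeitstheorie und verwandte Gebiete*, 5, 210–216.

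Fan, R. and Lee, J. H. (2019). Predictive quantile regressions under persistence and conditional heteroskedasticity. *Journal of Econometrics*, 213, 261–280.

Freedman, D. A. (1975). On tail probabilities for martingales. *Annals of Probability*, 3, 100–118.

Georgiev, I., Harvey, D. I., Leybourne, S. J. and Taylor, A. M. R. (2018). Testing for parameter instability in predictive regression models. *Journal of Econometrics*, 204, 101–118.

Hoga, Y. (2026). Persistence-robust break detection in predictive CoVaR regressions. arXiv:2410.05861.

Katsouris, C. (2023a). Structural break detection in quantile predictive regression models with persistent covariates. arXiv:2302.05193.

Katsouris, C. (2023b). Predictability tests robust against parameter instability. arXiv:2307.15151.

Kostakis, A., Magdalinos, T. and Stamatogiannis, M. P. (2015). Robust econometric inference for stock return predictability. *Review of Financial Studies*, 28, 1506–1553.

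Lee, J. H. (2016). Predictive quantile regression with persistent covariates: IVX-QR approach. *Journal of Econometrics*, 192, 105–118.

Maynard, A., Shimotsu, K. and Kuriyama, N. (2024). Inference in predictive quantile regressions. arXiv:2306.00296.

Phillips, P. C. B. (1987). Towards a unified asymptotic theory for autoregression. *Biometrika*, 74, 535–547.

Phillips, P. C. B. and Magdalinos, T. (2009). Econometric inference in the vicinity of unity. CoFie Working Paper 7, Singapore Management University.

Phillips, P. C. B. and Solo, V. (1992). Asymptotics for linear processes. *Annals of Statistics*, 20, 971–1001.

Pitman, J. W. (1975). One-dimensional Brownian motion and the three-dimensional Bessel process. *Advances in Applied Probability*, 7, 511–526.

Qu, Z. (2008). Testing for structural change in regression quantiles. *Journal of Econometrics*, 146, 170–184.

Revuz, D. and Yor, M. (1999). *Continuous Martingales and Brownian Motion*, 3rd edition. Springer.

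Russo, F. and Vallois, P. (1993). Forward, backward and symmetric stochastic integration. *Probability Theory and Related Fields*, 97, 403–421.

Willems, J. C. and Brockett, R. W. (1968). Some new rearrangement inequalities having application in stability analysis. *IEEE Transactions on Automatic Control*, 13, 539–549.

Zames, G. and Falb, P. L. (1968). Stability conditions for systems with monotone and slope-restricted nonlinearities. *SIAM Journal on Control*, 6, 89–108.
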